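# THE BEST POSSIBLE RISK OF CONFIDENCE-BAND ESTIMATORS OF THE AMOUNT OF SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-point normal mixture, a fraction $n^{-\beta}$ of the means equals $\sqrt{2r\ln n}$. We study estimators of this fraction obtained by inverting a distribution-free confidence band whose coverage tends to one. We find their smallest relative quadratic risk, with the exact constant, in the selection region and, apart from two lines, in the rest of the detection region. One estimator attains the bound at every such point $(\beta,r)$, and no band estimator improves on it by a constant factor outside a set of points of vanishing measure. In the selection region the answer is $2n^{\beta-1}\ln\ln n$. We solve the same problem for arbitrary distribution-free confidence sets. Bands are optimal among these sets in the selection region, but lose a constant factor when $\beta/3<r<\beta$ and a factor of order $\sqrt{\ln n}$ when $r<\beta/3$.

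*Key words and phrases:* sparse normal mixture, fraction of nonzero means, confidence band, iterated logarithm, selection region.

## §1. Introduction

This paper asks how accurately the fraction of nonzero means can be estimated by way of a confidence band. The observations are

$$X_1,\dots,X_n\overset{\rm iid}{\sim}(1-\varepsilon_n)N(0,1)+\varepsilon_nN(\mu_n,1),\qquad \varepsilon_n=n^{-\beta},\quad\mu_n=\sqrt{2r\ln n},\tag{1}$$

with $\beta\in(0,1)$ and $r\in(0,4)$ unknown. The risk of an estimator is $R_n=\mathbf E(\widehat\varepsilon_n/\varepsilon_n-1)^2$.

Nonzero means can be detected above Ingster's boundary $r=\rho(\beta)$ (see [7, 12]). Here $\rho(\beta)=(\beta-1/2)_+$ for $\beta\le3/4$, and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. They can be almost fully selected when $r>\beta$. We work in the union $\mathcal R$ of the regions

$$\mathcal R_1=\{\beta<r<4\},\qquad\mathcal R_2=\{\max(\rho(\beta),\beta/3)<r<\beta\},\qquad\mathcal R_3=\{\rho(\beta)<r<\beta/3\}.$$

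The first of them is the selection region.

A standard way to estimate $\varepsilon_n$ from below is to construct a confidence band for the cdf of the data and report a fraction that no mixture in the band undercuts. The principle goes back to Donoho [6]; see also [3, 10, 11], and [15] for a related bound. Cai, Jin and Low [4] applied it to model (1), for $\beta>1/2$ and $r<1$, and came within logarithmic factors of their minimax lower bounds. Wang and Stepanova [18] substituted a band built on the weighted approximations of [5]. This lowered the bound in $\mathcal R_1$ from $(\ln n)^4n^{\beta-1}$ to $(\ln n)^2(\ln\ln n)n^{\beta-1}$.

It is natural to ask how much more can be gained by changing the band again. We answer this for all distribution-free bands with coverage tending to one, and also for all distribution-free confidence sets with such coverage. The table lists the logarithmic factors that multiply the power of $n$, with $L=\ln n$ and $\ell=\ln\ln n$.

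| Region | Power of $n$ | Lower bound in [4] | Upper bound in [4, 18] | Best set | Best band |
|---|---|---|---|---|---|
| $\mathcal R_1$ | $n^{\beta-1}$ | $1$ | $L^2\ell$ | $\ell$ | $\ell$ |
| $\mathcal R_2$ | $n^{(\beta+r)^2/(4r)-1}$ | $L^{5/2}$ | $L^{11/2}$ | $L^{5/2}\ell$ | $L^{5/2}\ell$ |
| $\mathcal R_3$ | $n^{2\beta-2r-1}$ | $L$ | $L^{11/2}$ | $L\ell$ | $L^{3/2}\ell$ |

The last two columns are the results of this paper, and we obtain them with exact constants. The corresponding lower bounds hold outside a set of $(\beta,r)$ of vanishing measure. In this sense the factor $(\ln n)^2$ in [18] can be removed, while the factor $\ln\ln n$ cannot.

Several ideas are borrowed. The use of two thresholds is due to [4]. Iterated-logarithm widths of bands are classical, and Dümbgen and Wellner [8] give refined bands of this kind. Averaging likelihood ratios over many separated scales is the method of adaptive testing, see Spokoiny [17]. Our computation in $\mathcal R_3$ parallels that of the detection boundary of the sample maximum in [7]. The appearance of packing dimension in Theorem 3 is analogous to its pointwise description in [14].

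Throughout, $\Phi$ and $\varphi$ are the standard normal cdf and density, and $\bar\Phi=1-\Phi$. The ordered sample is $X_{[1]}>\dots>X_{[n]}$. We write $\widetilde O(\cdot)$ for a bound up to a power of $L$, and $c,C$ for positive constants that may depend on $(\beta,r)$. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$. The upper box and packing dimensions are $\overline{\dim}_B$ and $\dim_P$. Recall that $\dim_PQ$ is the infimum of $\sup_j\overline{\dim}_BQ_j$ over countable covers of $Q$ (see [9, Chapter 3]).

## §2. Estimation of $\varepsilon_n$ from a distribution-free confidence set

### 2.1. Preliminaries

A *distribution-free confidence set* has the form

$$\mathcal C_n=\{\text{continuous cdfs }\widetilde F:\ (1-\widetilde F(X_1),\dots,1-\widetilde F(X_n))\in\mathcal A_n\},$$

where $\mathcal A_n\subset[0,1]^n$ is a nonrandom Borel set of Lebesgue measure $1-\alpha_n$. We assume that $\alpha_n\to0$, however slowly. The set is a *band* if it is given by inequalities

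$$u_i^-\le1-\widetilde F(X_{[i]})\le u_i^+,\qquad i=1,\dots,n,$$

with nonrandom endpoints.

A *set estimator* is a statistic such that, for some $\mathcal C_n$,

$$\widehat\varepsilon_n\le\widetilde\varepsilon\quad\text{whenever}\quad\widetilde F=(1-\widetilde\varepsilon)\Phi+\widetilde\varepsilon\,\Phi(\cdot-\widetilde\mu)\in\mathcal C_n,\qquad\widetilde\varepsilon\in[0,1],\ \widetilde\mu>0.\tag{2}$$

If $\mathcal C_n$ is a band, we call it a *band estimator*. Neither $\widehat\varepsilon_n$ nor $\mathcal A_n$ may depend on $(\beta,r)$.

The estimator in Theorem 1 of [18] is a band estimator, once it is set to zero on the exponentially rare event $X_{[n]}>0$. So is the estimator in Theorem 4.1 of [4], relative to the band of [4] taken on the whole line.

We need some constants. In $\mathcal R_2$ put

$$\gamma=\frac{\beta-r}{\beta+r},\qquad b(x)=\big(e^{-(1-2\gamma)x}+\gamma^{-1}e^{\gamma x}\big)^{1/2},\qquad K(x)=\frac{e^{-2\gamma x}}{e^{-x}+e^{-\gamma x}}.$$

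In $\mathcal R_3$ put $\gamma=1/2$, $b(x)=e^{x^2/4}$ and $K=\varphi$. In both regions let

$$\Gamma=\min_{x_1<x_2}\frac{b(x_1)+b(x_2)}{x_2-x_1},\qquad\bar x=\frac{\int xK}{\int K},\qquad I=\int(x-\bar x)^2K(x)\,dx.$$

In $\mathcal R_3$ we have $\Gamma^2=e/2$ and $I=1$. In $\mathcal R_2$, Euler's beta integral gives $I=\big[\pi/\big((1-\gamma)\sin\frac{\pi\gamma}{1-\gamma}\big)\big]^3$. Define $q,\omega,w,v_n^*,v_n$ as follows.

| | $q$ | $\omega$ | $2w$ | $v_n^*$ | $v_n/v_n^*$ |
|---|---|---|---|---|---|
| $\mathcal R_1$ | $\beta$ | $0$ | $1-q$ | $n^{-2w}$ | $1$ |
| $\mathcal R_2$ | $(\beta+r)^2/(4r)$ | $0$ | $1-q$ | $\sqrt{2\pi}\,\gamma^2I^{-1}(2qL)^{5/2}n^{-2w}$ | $\gamma^2\Gamma^2I$ |
| $\mathcal R_3$ | $4r$ | $1/2$ | $1-2\beta+2r$ | $\mu_n^2\,n^{-2w}$ | $e\sqrt{2\pi}\,\mu_n/4$ |

In each region $0<q<1$ and $w>0$. Finally, for $d\ge0$ put

$$\Psi_n(d)=\begin{cases}2(1-\omega)\,d\,v_n^*\,\ell&\text{for set estimators},\\[2pt]2\big(\sqrt{\omega+(1-\omega)d}-\sqrt\omega\big)^2v_n\,\ell&\text{for band estimators}.\end{cases}$$

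In $\mathcal R_1$ both versions give $\Psi_n(1)=2n^{\beta-1}\ln\ln n$.

### 2.2. A family of estimators and bounds on the risk

Let $\mathcal N=[L^{10},nL^{-10}]$. We use the grid $i_k=\lceil e^{k/\ell}\rceil$, restricted to those $k$ with $i_k,i_{k+1}\in\mathcal N$. For a cdf $\widetilde F$ put

$$Z_i(\widetilde F)=\frac{n(1-\widetilde F(X_{[i]}))-i}{\sqrt i}.$$

**Algorithm for the construction of $\widehat\varepsilon_n$.**

1. Take a finite list of *constraints* $(V,z)$, where $V$ is a linear combination of the $Z_i$ and $z>0$. The *basic list* consists of the pairs $(Z_{i_k},\sqrt{2\ell}+\ell^{1/4})$ for all $k$.
2. Put $T(\widetilde F)=\max|V(\widetilde F)|/z$, the maximum being over the list, and $\mathcal C_n=\{\widetilde F:T(\widetilde F)\le1\}$.
3. Let $\widehat N$ be the least positive integer such that $T(\widetilde F)\le\widehat N$ for some two-point mixture $\widetilde F$ of the form in (2).
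4. Let $\widehat\varepsilon_n$ be the infimum of $\widetilde\varepsilon$ over the two-point mixtures with $T(\widetilde F)\le\widehat N$.

This estimator satisfies (2). Step 3 matters only when $\mathcal C_n$ contains no two-point mixture.

Each of the following theorems holds for both classes of estimators, with the corresponding $\Psi_n$.

**Theorem 1.** *For every estimator in the class and every $a<1$, the Lebesgue measure of the set*
$$\{(\beta,r)\in\mathcal R:\ R_n\le a\Psi_n(1)\}$$
*tends to zero. In particular, $\limsup_nR_n/\Psi_n(1)\ge1$ for almost all $(\beta,r)\in\mathcal R$.*

**Theorem 2.** *The class contains an estimator with $\limsup_nR_n/\Psi_n(1)\le1$ at every point of $\mathcal R$. For bands, the algorithm with the basic list gives such an estimator.*

Exceptional points in Theorem 1 are unavoidable, because a band can be tuned to a few values of $\beta$. The next result says exactly how much tuning is possible.

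**Theorem 3.** *For a function $d_0:\mathcal R\to[0,1]$, the following are equivalent.*

*(a) Some estimator in the class has the following property: for each $(\beta,r)\in\mathcal R$ and each $d>d_0(\beta,r)$, we have $R_n\le\Psi_n(d)$ for all large $n$.*

*(b) For $\nu=1,2,3$ and all $x\in[0,1]$,*
$$\dim_P\{q(\beta,r):\ (\beta,r)\in\mathcal R_\nu,\ d_0(\beta,r)\le x\}\le x.$$

### 2.3. Discussion

The information about $\varepsilon_n$ sits in a window of order statistics with $\ln i\approx(1-q)L$, of length about $L^\omega$ on the scale of $\ln i$. A distribution-free set does not know $q$. It must therefore divide its error probability among about $L^{1-\omega}$ windows, and this produces the factor $\ell$.

In $\mathcal R_3$ the window contains about $\sqrt L$ nearly independent fluctuations. A band cannot average them, and so it loses a factor of order $\sqrt L$. It does profit from the largest fluctuation, which is why its constant is $(\sqrt2-1)^2$.

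In $\mathcal R_2$ bands lose a constant factor, that is, $\gamma^2\Gamma^2I>1$. Indeed, since $e^{-2\gamma y}=K(y)(e^{-y}+e^{-\gamma y})$, the Cauchy–Schwarz inequality applied to $\int_x^\infty(y-\bar x)e^{-\gamma y}dy$ gives
$$|x-\bar x+1/\gamma|<\gamma\sqrt I\,b(x).$$
Adding this inequality at the two points that define $\Gamma$ proves the claim.

The lower bounds concern the two classes defined above, not arbitrary estimators (see Remark 1). All results are asymptotic. The coverage in Theorem 2 tends to one slowly, whereas [4, 18] use polynomially small nominal levels.

## §3. Proofs of Theorems 1–3

### 3.1. Auxiliary results

Fix $(\beta,r)\in\mathcal R$ and drop the index $n$ from $\varepsilon_n$ and $\mu_n$. Let $F$, $f$ and $S=1-F$ refer to model (1). Put $g_\mu(t)=\Phi(t)-\Phi(t-\mu)$, so that $S=\bar\Phi+\varepsilon g_\mu$, and define

$$W=\frac{\sqrt n\,\varepsilon g_\mu}{\sqrt S},\qquad m(t)=\partial_\mu\ln g_\mu(t)=\frac{\varphi(t-\mu)}{g_\mu(t)},\qquad J(t)=\frac{n\varepsilon^2\varphi^2(t-\mu)}{f(t)}.$$

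We define a window $\mathcal T=[t_-,t_+]$.

- In $\mathcal R_1$, let $\bar\Phi(t_-)=\varepsilon e^{\ell^2}$ and $t_+=\mu+\ell$.
- In $\mathcal R_2\cup\mathcal R_3$, write $t=t_0+sx$ with $t_0=\sqrt{2qL}$, and let $\mathcal T=\{t:|x|\le\ell^2\}$. Here $s=1/t_0$ in $\mathcal R_2$ and $s=1$ in $\mathcal R_3$. Note that $t_0-\mu=\gamma t_0$.

**Lemma 1.** *(i) In $\mathcal R_2\cup\mathcal R_3$, uniformly on $\mathcal T$,*

$$W\sim\frac{\gamma t_0}{s}\,\frac{\Gamma}{\sqrt{v_n}\,b(x)},\qquad sJ\sim\Big(\frac{\gamma t_0}s\Big)^2\frac{K(x)}{Iv_n^*},\qquad m\sim\gamma t_0,\qquad m'(t)\to1.\tag{3}$$

*The function $\zeta_n(x)=L^{-\omega}\ln(S(t)/S(t_0))$ converges, with its derivative and locally uniformly, to a decreasing diffeomorphism $\zeta$ of $\mathbb R$.*

*(ii) In all three regions, $\ln S=-qL+O(\ell^2L^\omega)$ and $W^2+J=\widetilde O(n^{2w})$ on $\mathcal T$. Moreover, $S(t_+)=o(S(t_-))$, $n\varepsilon^2\le n^{2w-c}$, and*

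$$W^2(t_-)+W^2(t_+)+\int_{\mathcal T^c}J\le n^{2w}e^{-c\ell^2}.\tag{4}$$

*Proof.* In $\mathcal R_2$ we have $\varphi(t_0)=\varepsilon\varphi(t_0-\mu)$. Hence on $\mathcal T$
$$\varphi(t)\sim\varphi(t_0)e^{-x},\qquad\varepsilon\varphi(t-\mu)\sim\varphi(t_0)e^{-\gamma x}.$$
Mills' ratio gives $\bar\Phi(t)\sim\varphi(t)/t_0$ and $g_\mu(t)\sim\varphi(t-\mu)/(\gamma t_0)$. Therefore
$$W\sim\frac{(n\varphi(t_0)/t_0)^{1/2}}{\gamma\,b(x)},\qquad J\sim n\varphi(t_0)K(x),\qquad\zeta(x)=\ln\frac{\gamma e^{-x}+e^{-\gamma x}}{\gamma+1}.$$

In $\mathcal R_3$ we have $t_0=2\mu$. Since $3r<\beta$, we have $f\sim\varphi$ and $S\sim\bar\Phi$ on $\mathcal T$. This gives
$$W\sim n^w(2/\mu)^{1/2}(2\pi)^{-1/4}e^{-x^2/4},\qquad J\sim n^{2w}\varphi(x),\qquad\zeta(x)=-2\sqrt{2r}\,x.$$

These are the first two relations in (3). Next, $m$ is the normal hazard rate at $t-\mu$ divided by $1-\bar\Phi(t)/\bar\Phi(t-\mu)$. The ratio in this expression and its derivative are $O(n^{-c})$, and the derivative of the hazard rate tends to one at infinity. This proves (i).

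In (ii), all claims except the bound on the integral follow from the formulas above when $(\beta,r)\in\mathcal R_2\cup\mathcal R_3$; note that $q<4\beta/3$ in $\mathcal R_2$. In $\mathcal R_1$ they follow from $\bar\Phi(\mu)\le n^{-r}$, $J\le n\varepsilon$ and $W^2\le\min(n\varepsilon g_\mu,\,n\varepsilon^2/\bar\Phi)$. For the integral we use
$$J(t)\le\min\{2n\varepsilon^2e^{\mu^2}\varphi(t-2\mu),\ n\varepsilon\varphi(t-\mu)\}.$$
The first bound suffices in $\mathcal R_3$ and the second in $\mathcal R_1$. In $\mathcal R_2$ both bounds are log-concave and are $O(n^{2w})$ at $t_0$. Their logarithmic slopes there are $(1-2\gamma)t_0>0$ and $-\gamma t_0<0$. We use the first to the left of $\mathcal T$ and the second to the right. ∎

From now on $\widetilde F,\widetilde f,\widetilde S$ refer to the mixture with parameters $\widetilde\varepsilon=\varepsilon(1-\delta)$ and $\widetilde\mu=\mu+h$. Put
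$$y(t)=\sqrt n\,\frac{\widetilde S(t)-S(t)}{\sqrt{S(t)}},\qquad Z_i=Z_i(F).$$
Then

$$Z_i(\widetilde F)=Z_i+y(X_{[i]})\sqrt{nS(X_{[i]})/i}.\tag{5}$$

The identity $1/m(t)=\int_0^\mu e^{-(t-\mu)u-u^2/2}du$ shows that $m$ increases in $t$ for every value of $\mu$. It also shows that $m=O(\sqrt L)$ and $\partial_\mu m=(t-\mu)m-m^2=O(L)$ on $\mathcal T$, even if $\mu$ is changed by at most one.

Suppose that $\delta,h=\widetilde O(n^{-w})$. By Taylor's formula and Lemma 1,

$$y(t)=W(t)\,(hm(t)-\delta)+O(n^{-c}),\qquad t\in\mathcal T,\tag{6}$$

$$\widetilde f(t)-f(t)=\varepsilon\delta\varphi(t)+\varepsilon\varphi(t-\mu)\{h(t-\mu)-\delta+\widetilde O(n^{-2w})\},\qquad|t|\le L.\tag{7}$$

In particular, $\widetilde f/f\to1$ and $\widetilde S/S\to1$ uniformly on $\mathcal T$. In $\mathcal R_2\cup\mathcal R_3$, define $A_0,A_1$ by
$$h(t-\mu)-\delta=\frac{s\sqrt{v_n^*}}{\gamma t_0}\,\{A_0+A_1(x-\bar x)\}.$$
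By (3) and (7), on $\mathcal T$,

$$\sqrt{ns/f}\,(\widetilde f-f)=(1+o(1))\sqrt{K(x)/I}\,\{A_0+A_1(x-\bar x)\}+O(n^{-c}).\tag{8}$$

Since $s/t_0\to0$, the definition also gives

$$\delta=\sqrt{v_n^*}\,\{A_1+o(|A_0|+|A_1|)\}.\tag{9}$$

Put $S_1=\varepsilon$ and $S_2=\varepsilon/2$ in $\mathcal R_1$. In the other two regions put $S_j=S(t_0+sx_j)$, where $x_1<x_2$ attain the minimum that defines $\Gamma$.

**Lemma 2.** *Let $|\ln(S(t_j)/S_j)|\le3L^\omega/\ell$ for $j=1,2$. Let $\widetilde F$ be any two-point mixture with $|y(t_j)|\le L^2$ for $j=1,2$. Then $\delta,h=\widetilde O(n^{-w})$ and*
$$\delta=\sqrt{v_n}\,\{\pi_2y(t_2)-\pi_1y(t_1)+o(1)\},\qquad\pi_1,\pi_2\ge0,\quad\pi_1+\pi_2\to1,$$
*uniformly over such $t_1,t_2,\widetilde F$.*

*Proof.* Write $W_j=W(t_j)$ and $m_j=m(t_j)$, and set
$$\pi_1=\frac{m_2}{\sqrt{v_n}\,W_1(m_2-m_1)},\qquad\pi_2=\frac{m_1}{\sqrt{v_n}\,W_2(m_2-m_1)}.$$

In $\mathcal R_1$ we have $S(\mu+x)/\varepsilon\to\bar\Phi(x)$ for fixed $x$. Thus $t_1-\mu\to-\infty$ with $t_1>t_-$, and $t_2-\mu\to0$. Consequently
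$$W_1\sim\sqrt{n\varepsilon},\qquad m_1\to0,\qquad W_2\sim\sqrt{n\varepsilon/2},\qquad m_2\to2\varphi(0).$$
In $\mathcal R_2\cup\mathcal R_3$ we have $(t_j-t_0)/s\to x_j$, and (3) applies. In all cases $\pi_1+\pi_2\to1$, $1/W_j=\widetilde O(n^{-w})$ and $m_2-m_1\ge cL^{-1/2}$.

By assumption,
$$\frac{\widetilde\varepsilon g_{\widetilde\mu}(t_j)}{\varepsilon g_\mu(t_j)}=1+\frac{y(t_j)}{W_j}=1+\widetilde O(n^{-w}).$$
Hence the function $H(u)=\ln(g_u(t_2)/g_u(t_1))$ satisfies $H(\widetilde\mu)-H(\mu)=\widetilde O(n^{-w})$. This function increases on $(0,\infty)$. We have $H'(\mu)=m_2-m_1$ and $H''=O(L)$ near $\mu$, so $H'\ge cL^{-1/2}$ on $[\mu-L^{-2},\mu+L^{-2}]$. It follows that $h=\widetilde O(n^{-w})$, and then $\delta=\widetilde O(n^{-w})$. It remains to write (6) at $t_1$ and $t_2$ and eliminate $h$. ∎

**Lemma 3.** *Let $\delta,h=\widetilde O(n^{-w})$, let $p$ be the density of $\widetilde S(X_1)$, and let $\mathcal U=\widetilde S(\mathcal T)$. Put $\Delta=\int_{\mathcal U}(p-1)$, and define $p_0=p-\Delta/|\mathcal U|$ on $\mathcal U$ and $p_0=1$ on $[0,1]\setminus\mathcal U$. Then $\sup|p_0-1|\to0$, so that $p_0$ is a density for large $n$. The total variation distance between $p^{\otimes n}$ and $p_0^{\otimes n}$ tends to zero.*

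*Proof.* We have $p=(f/\widetilde f)\circ\widetilde S^{-1}$, which tends to one uniformly on $\mathcal U$. This gives the first claim. For the second, it suffices to show that $n\int(\sqrt p-\sqrt{p_0})^2\to0$.

The complement of $\mathcal U$ contributes $n\int_{\mathcal T^c}(\sqrt f-\sqrt{\widetilde f})^2$. The set $|t|>L$ is negligible under both laws. Hence, by (7) and Lemma 1(ii), this contribution is at most
$$Cn\varepsilon^2\delta^2+\widetilde O(n^{-2w})\int_{\mathcal T^c}J+o(1)\to0.$$
The set $\mathcal U$ contributes at most $Cn\Delta^2/|\mathcal U|$. Since $|\mathcal U|\sim S(t_-)$, this is $O(y^2(t_-)+y^2(t_+))$, which tends to zero by (4) and (6). ∎

Let $B$ be a Brownian motion, and let $Y(u)=e^{-u/2}B(e^u)$ be the stationary Ornstein–Uhlenbeck process.

**Lemma 4.** *(i) On a suitable probability space, $\max_{i\in\mathcal N}|Z_i-Y(\ln i)|\le L^{-2}$ outside a negligible event.*

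*(ii) For some constant $C$ and all $x\ge0$, $\mathbf P(\sup_{[0,1]}|Y|>C+x)\le2e^{-x^2/2}$.*

*(iii) The maximum of $Y$ over $M$ points with mutual distances at least one is at least $(1-o_P(1))\sqrt{2\ln M}$ as $M\to\infty$, uniformly in the points.*

*Proof.* Represent $S(X_{[i]})$ as $\Sigma_i/\Sigma_{n+1}$, where $\Sigma_i$ are partial sums of independent standard exponential variables. By [13], $B$ can be chosen so that
$$\mathbf P\Big(\max_{i\le n+1}|\Sigma_i-i-B(i)|>CL+x\Big)\le Ce^{-cx}.$$
Take $x=L^2$. Outside a negligible event we also have $|\Sigma_{n+1}/n-1|\le L/\sqrt n$ and $\Sigma_i\le2i$ for all $i\in\mathcal N$. The error in (i) is then $O(L^2/\sqrt i+L\sqrt{i/n})=O(L^{-3})$.

Part (ii) is the Borell–Tsirelson inequality [1, Theorem 2.1.1]. For (iii), keep every $k$th point, so that all correlations are at most $\varrho=e^{-k/2}$. By Slepian's inequality [1, Theorem 2.2.1], the maximum stochastically dominates that of an equicorrelated Gaussian vector. The latter is $(\sqrt{1-\varrho}+o_P(1))\sqrt{2\ln M}$. Now let $k\to\infty$. ∎

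### 3.2. Lower bounds

Put $\lambda_n=\ell^3L^{\omega-1}$.

**Proposition.** *Fix an estimator in one of the two classes, a region $\mathcal R_\nu$, and $0<d<d'<1$. There are sets $E_n\subset(0,1)$ with the following properties.*

*(i) For large $n$, every $3\lambda_n$-separated subset of $E_n$ has at most $\lambda_n^{-d'}$ points.*

*(ii) For each $(\beta,r)\in\mathcal R_\nu$ and $n\ge n_0(\beta,r)$, the inequality $R_n\le\Psi_n(d)$ implies $q\in E_n$.*

*Proof.* Write $\Psi_n(d)=2a_0^2\ell\bar v_n$, where $\bar v_n=v_n^*$ for sets and $\bar v_n=v_n$ for bands. Fix $a_0<a<a'$ with $a'$ close to $a_0$, and put $2\eta=1-a_0^2/a^2$. These numbers do not depend on the point of $\mathcal R_\nu$.

Take $\delta=a\sqrt{2\ell\bar v_n}$. By (2), $R_n\ge\delta^2\mathbf P(\widetilde F\in\mathcal C_n)$ for any choice of $h$. Hence $R_n\le\Psi_n(d)$ implies

$$\mathbf P(\widetilde F\notin\mathcal C_n)\ge2\eta.\tag{10}$$

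*Set estimators.* Here $a_0^2=(1-\omega)d$. Choose $a'$ and $\kappa\in(1,2]$ with $\kappa a'^2<(1-\omega)d'$.

In $\mathcal R_1$ take $h=0$. Then
$$n\int(\widetilde f-f)^2/\widetilde f\le n\varepsilon^2\delta^2\Big(\frac1{\widetilde\varepsilon}+\frac1{1-\widetilde\varepsilon}\Big)\sim2a^2\ell.$$
In $\mathcal R_2\cup\mathcal R_3$ take $h=\delta/(\gamma t_0+s\bar x)$. Then $A_0=0$ and $A_1\sim a\sqrt{2\ell}$, so (8) gives the same bound for the integral over $\mathcal T$.

In all cases the density $p_0$ of Lemma 3 satisfies
$$n\int(p_0-1)^2\le n\int_{\mathcal U}(p-1)^2\le(2a^2+o(1))\ell.$$
Since $p_0\to1$ uniformly, Taylor's formula gives, for large $n$,

$$\Big(\int p_0^\kappa\Big)^n\le L^{\kappa(\kappa-1)a'^2}.\tag{11}$$

Let $E_n$ be the set of $q\in(0,1)$ for which some density $p_0$ on $[0,1]$ has the following three properties:

- it equals one outside $\mathcal U_n(q)=\{u:|\ln u+qL|\le\lambda_nL\}$;
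- it satisfies (11);
- $p_0^{\otimes n}(\mathcal A_n^c)\ge\eta$.

Property (ii) follows from (10) and Lemmas 1(ii) and 3.

To prove (i), take $3\lambda_n$-separated points $q_1,\dots,q_M\in E_n$, with densities $p_1,\dots,p_M$. Let $U_1,\dots,U_n$ be independent and uniform, and put $\Lambda_j=\prod_ip_j(U_i)$. The sets $\mathcal U_n(q_j)$ are disjoint, and $p_j$ has average one on $\mathcal U_n(q_j)$. Condition on which of these sets, if any, contains each $U_i$. The $\Lambda_j$ then become independent with mean one.

The von Bahr–Esseen inequality [2] states that $\mathbf E|\sum D_j|^\kappa\le2\sum\mathbf E|D_j|^\kappa$ for independent centered $D_j$. Applying it conditionally and using (11), we get
$$\eta-\alpha_n\le\mathbf E\Big|\frac1M\sum_j(\Lambda_j-1)\Big|\le\big(4M^{1-\kappa}L^{\kappa(\kappa-1)a'^2}\big)^{1/\kappa}.$$
Thus $M\le CL^{\kappa a'^2}\le\lambda_n^{-d'}$.

*Band estimators.* In $\mathcal R_1$ the two versions of $\Psi_n$ coincide, so the claim is already proved. Let $\nu=2$ or $3$. Now $a_0^2+2a_0\sqrt\omega=(1-\omega)d$. Choose $a'$ and $\psi>\sqrt\omega$ with $a'^2+2a'\psi<(1-\omega)d'$.

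We first show that a band can be narrow only in a few places. Call $\{i:j\le\ln i<j+1\}$ the $j$th cell, and consider only cells contained in $\mathcal N$. Put
$$z_j=\min_{i\text{ in cell }j}\frac{\min(nu_i^+-i,\ i-nu_i^-)}{\sqrt i}.$$
We claim that, for each fixed $u>0$,

$$\#\{j:z_j\le u\sqrt{2\ell}\}\le L^{u^2+o(1)}.\tag{12}$$

Suppose not. Then for some $c>0$ and infinitely many $n$ there are $L^{u^2+c}/4$ such cells in which $j$ has the same parity and the minimum is attained on the same side of the band. Choose a minimizing index in each of them. By Lemma 4(i) and (iii), the true cdf violates the band at one of these indices with probability tending to one. This contradicts $\alpha_n\to0$ and proves (12).

Put $\psi_j=(z_j/\sqrt{2\ell}-a')_+$ and $P_j=L^{-\psi_j^2}\,\mathbb I(\psi_j\le\psi)$. Split $[0,\psi]$ into finitely many short intervals and apply (12) to each. Since $(a'+u)^2-u^2\le a'^2+2a'\psi$ for $u\le\psi$, this gives
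$$\sum_jP_j\le L^{a'^2+2a'\psi+o(1)}.$$
Define
$$E_n=\Big\{q\in(0,1):\sum_{|j-(1-q)L|\le\lambda_nL}P_j\ge\eta/2\Big\}.$$
Points that are $3\lambda_n$-separated use disjoint sets of cells, so (i) holds.

To prove (ii), note that $x'-b(x')/\Gamma\le x+b(x)/\Gamma$ for all $x,x'$, by the definition of $\Gamma$. Hence there is an $x_0$ with $\Gamma|x-x_0|\le b(x)$ for all $x$. Take $h=\delta/m(t_0+sx_0)$. By (3) and (6),

$$\sup_{\mathcal T}|y|\le(a+o(1))\sqrt{2\ell}.\tag{13}$$

We bound separately the two ways in which $\widetilde F$ can violate the band.

First, consider a violation at an index with $X_{[i]}\notin\mathcal T$. By Lemma 3 we may replace $p$ by $p_0$, at a cost of $o(1)$. A sample from $p_0$ can be coupled with a uniform sample so that the two have the same points outside the interval $\mathcal U$. These points then have the same ranks. So such a violation has probability at most $\alpha_n+o(1)$.

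Second, consider a violation at an index with $X_{[i]}\in\mathcal T$. With probability tending to one, all these indices lie between $nS(t_+)/2$ and $2nS(t_-)$. They therefore lie in cells with $|j-(1-q)L|\le\lambda_nL$, where $nS(X_{[i]})/i\to1$ uniformly in probability. A violation in cell $j$ means that $|Z_i(\widetilde F)|>z_j$. By (5), (13) and Lemma 4(i), it forces
$$\sup_{[j,j+1]}|Y|>z_j-(a+o(1))\sqrt{2\ell}.$$
By Lemma 4(ii), this event has probability at most $2L^{-\psi_j^2}$. The cells with $\psi_j>\psi$ contribute $O(\ell^3L^{\omega-\psi^2})=o(1)$ in total.

Altogether, (10) gives
$$2\eta\le o(1)+2\sum_{|j-(1-q)L|\le\lambda_nL}P_j,$$
so $q\in E_n$ for large $n$. ∎

**Proof of Theorem 1.** Given $a<1$, choose $d<d'<1$ with $a\Psi_n(1)\le\Psi_n(d)$. By (i), $E_n$ is contained in a finite union $E_n'$ of intervals of total length at most $6\lambda_n^{1-d'}$, which tends to zero. The gradient of $q$ does not vanish on $\mathcal R_\nu$, so the image of Lebesgue measure under $q$ is absolutely continuous. Hence the measure of $\{q\in E_n'\}$ tends to zero.

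By (ii), the indicator of $\{R_n\le\Psi_n(d),\ q\notin E_n'\}$ tends to zero at every point. Dominated convergence gives the first assertion, and Fatou's lemma gives the second. ∎

**Proof that (a) implies (b) in Theorem 3.** The case $x=1$ is trivial. Let $x<d<d'<1$. If $d_0(\beta,r)\le x$, then $q\in\bigcup_N\bigcap_{n\ge N}E_n$ by (ii). By (i), and because $\ln\lambda_{n+1}/\ln\lambda_n\to1$, each of these intersections has upper box dimension at most $d'$. Now let $d'\downarrow x$. ∎

### 3.3. Upper bounds

We prove that (b) implies (a) in Theorem 3, and obtain Theorem 2 along the way.

**The constraints.** Let $\omega\in\{0,1/2\}$, $Q\subset[0,1]$ and $\overline{\dim}_BQ<d<2$. The *band family* for $(\omega,Q,d)$ consists of the constraints
$$\Big(Z_{i_k},\ \sqrt{2(\omega+(1-\omega)d)\ell}\Big),\qquad\operatorname{dist}\big(1-k/(\ell L),Q\big)\le\lambda_n.$$

For set estimators we also use weighted sums of spacings. Fix a countable set of continuous, compactly supported functions $G$ that is dense in the unit sphere of $L^2(\mathbb R)$. With $\tau=1/(\ell L^\omega)$, put
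$$\xi_k=\frac{\sqrt{i_{k+1}}\,Z_{i_{k+1}}-\sqrt{i_k}\,Z_{i_k}}{\sqrt{i_{k+1}-i_k}},\qquad V_{G,l}=\frac{\sum_kG(\tau(k-l))\,\xi_k}{\big(\sum_kG^2(\tau(k-l))\big)^{1/2}}.$$
Like the $Z_i$, these are regarded as functions of a cdf. The *filter family* for $(\omega,Q,d,G)$ consists of the constraints
$$\Big(V_{G,l},\ \sqrt{2(1-\omega)d\,\ell}\Big),\qquad l\in\lceil L^\omega\rceil\mathbb Z,\quad\operatorname{dist}\big(1-l/(\ell L),Q\big)\le\lambda_n,$$
omitting those with a zero denominator.

The $\lambda_n$-neighbourhood of $Q$ is covered by $O(L^{(1-\omega)d-c})$ intervals of length $\lambda_n$. Each accounts for $O(\ell^4L^\omega)$ values of $k$ and $O(\ell^4)$ values of $l$. Hence $\sum e^{-z^2/2}\to0$ for every family. The same holds for the basic list, which has at most $\ell L$ members.

For each $\nu$ and all rational $x\in[0,1]$ and $d\in(x,2)$, use (b) to cover $q(\mathcal R_\nu\cap\{d_0\le x\})$ by countably many sets $Q$ with $\overline{\dim}_BQ<d$. Enumerate all the resulting band families, and for set estimators all the filter families as well. Our list consists of the basic list and the first $j_n$ families, where $j_n\to\infty$ so slowly that
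$$\sigma_n:=\sum_{\text{list}}e^{-z^2/2}\to0.$$
All thresholds satisfy $z\le2\sqrt\ell$. It suffices to prove that $\limsup R_n/\Psi_n(d)\le1$ at a point with $q\in Q$, for any of the triples $(\omega,Q,d)$ chosen for its region.

**Coverage and a preliminary bound.** On the event of Lemma 4(i), the $\xi_k(F)$ are within $C\sqrt\ell\,L^{-2}$ of independent standard normal variables. There are at most $\ell L$ of them. So each $V(F)$ in the list is within $1/L$ of a standard normal variable.

Let $N_0=\max(1,\lceil T(F)\rceil)$. For $1\le N\le L^{3/4}$ we have, up to a negligible term,
$$\mathbf P(N_0>N)\le\sum_{\text{list}}e^{-(Nz-1/L)^2/2}\le3\sigma_n^{N^2}.$$
In particular, $\alpha_n\to0$. Let $\mathcal G$ be the intersection of $\{N_0\le L^{3/4}\}$ with the event of Lemma 4(i). Then $\mathcal G^c$ is negligible, and

$$\mathbf E\big[N_0^2\,\mathbb I(\mathcal G,\ N_0\ge2)\big]\to0.\tag{14}$$

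Since $0\le\widehat\varepsilon_n\le1$, the event $\mathcal G^c$ contributes less than any power of $n$ to the risk. From now on we work on $\mathcal G$.

Call a two-point mixture $\widetilde F$ *feasible* if $T(\widetilde F)\le\widehat N$. Since $\widehat N\le N_0$, both $F$ and every feasible $\widetilde F$ satisfy $|V|\le N_0z\le L$ for all constraints.

Let $\mathcal I_j$, $j=1,2$, be the nonempty set of grid indices $i$ with $|\ln(i/(nS_j))|\le2L^\omega/\ell$. For any $i^{(j)}\in\mathcal I_j$, Lemma 2 applies with $t_j=X_{[i^{(j)}]}$, in view of (5). So every feasible $\widetilde F$ satisfies

$$\delta,h=\widetilde O(n^{-w}),\qquad|\delta|\le CN_0\sqrt{v_n\ell}.\tag{15}$$

**Band estimators.** By (14) and (15), the event $\{N_0\ge2\}$ contributes $o(v_n\ell)$ to the risk. On $\{N_0=1\}$ we have $\widehat N=1$ and $\widehat\varepsilon_n\le\varepsilon$.

For large $n$, all indices in $\mathcal I_1\cup\mathcal I_2$ carry the constraint $|Z_i|\le z$ with $z=\sqrt{2(\omega+(1-\omega)d)\ell}$. Let $i^{(1)}$ minimize $Z_i$ over $\mathcal I_1$, and let $i^{(2)}$ maximize $Z_i$ over $\mathcal I_2$. By (5), every feasible $\widetilde F$ satisfies
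$$-y(t_1)\le(1+o(1))(z+Z_{i^{(1)}}),\qquad y(t_2)\le(1+o(1))(z-Z_{i^{(2)}}).$$

Both $-Z_{i^{(1)}}$ and $Z_{i^{(2)}}$ are at least $(\sqrt\omega-o_P(1))\sqrt{2\ell}$. For $\omega=0$ this holds because each $Z_i$ is $O_P(1)$. For $\omega=1/2$ it follows from Lemma 4(iii) with $M\asymp\sqrt L/\ell$. Lemma 2 now gives
$$0\le1-\widehat\varepsilon_n/\varepsilon\le\sqrt{2v_n\ell}\,\Big(\sqrt{\omega+(1-\omega)d}-\sqrt\omega+o_P(1)\Big).$$
By (15) and bounded convergence, $\limsup R_n/\Psi_n(d)\le1$.

This also settles set estimators in $\mathcal R_1$. For $d=1$ the argument works with the basic list alone, since its threshold is $(1+o(1))\sqrt{2\ell}$. That proves Theorem 2 for bands.

**Set estimators in $\mathcal R_2\cup\mathcal R_3$.** Put $k_0=\ell\ln(nS(t_0))$, and consider those $k$ for which $\tau(k-k_0)$ stays bounded. The interval $D_k=[X_{[i_{k+1}]},X_{[i_k]}]$ has $F$-probability $(1+o(1))(i_{k+1}-i_k)/n$. For $t=t_0+sx\in D_k$ we have
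$$i_{k+1}-i_k\sim nS(t)/\ell,\qquad\zeta_n(x)=\tau(k-k_0)+o(1).$$
By the mean value theorem, for some $t\in D_k$,
$$\xi_k(\widetilde F)-\xi_k(F)=\frac{n\int_{D_k}(\widetilde f-f)}{\sqrt{i_{k+1}-i_k}}=(1+o(1))\sqrt{\frac{nS(t)}\ell}\;\frac{\widetilde f(t)-f(t)}{f(t)}.$$

Define continuous functions $e_0,e_1$ on $\mathbb R$ by
$$e_j(\zeta(x))=(x-\bar x)^j\Big(\frac{K(x)}{I|\zeta'(x)|}\Big)^{1/2}.$$
They are orthogonal in $L^2(\mathbb R)$, and $\|e_1\|=1$. Put $M=\max(\|e_0\||A_0|,|A_1|)$. Since $|\zeta_n'|=sf/(SL^\omega)$, relations (8) and (15) give, uniformly over feasible $\widetilde F$,
$$\xi_k(\widetilde F)-\xi_k(F)=\sqrt\tau\,\big\{(A_0e_0+A_1e_1)(\tau(k-k_0))+o(1+M)\big\}.$$

Let $l$ be the multiple of $\lceil L^\omega\rceil$ nearest to $k_0$, so that $\tau(l-k_0)\to0$. Passing from Riemann sums to integrals, we obtain for each fixed $G$
$$V_{G,l}(\widetilde F)-V_{G,l}(F)=\langle G,A_0e_0+A_1e_1\rangle+o(1+M).$$

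Fix a small $\eta>0$, and choose $G_0$ and $G_1$ within distance $\eta$ of $e_0/\|e_0\|$ and $e_1$, respectively. One of the two inner products is at least $(1-2\eta)M$ in absolute value. For large $n$, both $V_{G_0,l}$ and $V_{G_1,l}$ are in the list with threshold $z=\sqrt{2(1-\omega)d\,\ell}$. Hence
$$(1-2\eta-o(1))M\le N_0z+|V_{G_0,l}(F)|+|V_{G_1,l}(F)|+o(1).$$

By (9), $|\delta|\le(1+o(1))\sqrt{v_n^*}\,M$. The variables $V_{G_j,l}(F)$ have bounded second moments on $\mathcal G$, and $z\to\infty$. Therefore (14) yields
$$R_n\le\big((1-2\eta)^{-2}+o(1)\big)\,z^2v_n^*.$$
Since $z^2v_n^*=\Psi_n(d)$ and $\eta$ is arbitrary, Theorem 3 is proved. Its case $d_0\equiv1$ gives Theorem 2 for set estimators. ∎

**Remark 1.** In the selection region the factor $\ln\ln n$ is caused by the method. Compute $\widehat\varepsilon_n$ with the basic list, and take the grid indices nearest to $n\widehat\varepsilon_n$ and $n\widehat\varepsilon_n/2$ on the logarithmic scale. Repeat steps 2–4 with only the two constraints $|Z_i|\le1$ at these indices.

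On $\mathcal G$ the two indices lie in $\mathcal I_1$ and $\mathcal I_2$, which have at most five elements each. Lemma 2 then gives
$$|\delta|\le C\sqrt{v_n}\Big(1+\max_{i\in\mathcal I_1\cup\mathcal I_2}|Z_i|\Big),$$
so the risk is $O(n^{\beta-1})$. By Theorem 1, no distribution-free confidence set with $\alpha_n\to0$ can certify this estimator in the sense of (2).

**Remark 2.** The estimator of [4] is a valid lower confidence limit for all mixtures whose nonzero means are positive. Our band estimator acquires this property if we replace it by its minimum with the infimum of the fraction over all such mixtures in the band. Its risk bound is unchanged. Indeed, by Lemma 5.1 of [4], each such mixture agrees at $t_1$ and $t_2$ with a two-point mixture whose fraction is no larger, and our bounds on $\delta$ used only these two thresholds.

**Remark 3.** If $\alpha_n\to\alpha\in(0,1)$, as for bands of a fixed level in [8, 16], then Theorem 1 holds with $\Psi_n(1)$ replaced by $(1-\alpha)\Psi_n(1)$. In the proof, (10) becomes $\mathbf P(\widetilde F\notin\mathcal C_n)\ge\alpha+2\eta$ with $2\eta=(1-\alpha)(1-a_0^2/a^2)$. The condition defining $E_n$ for sets becomes $p_0^{\otimes n}(\mathcal A_n^c)\ge\alpha+\eta$, and the rest of the argument is the same.

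## References

1. R. J. Adler, J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.
2. B. von Bahr, C.-G. Esseen, *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.* — Ann. Math. Statist. **36** (1965), 299–303.
3. J. Brennan, R. K. Vinayak, K. Jamieson, *Estimating the number and effect sizes of non-null hypotheses*, ICML 2020, arXiv:2002.07297.
4. T. T. Cai, J. Jin, M. G. Low, *Estimation and confidence sets for sparse normal mixtures.* — Ann. Statist. **35** (2007), 2421–2449.
5. M. Csörgő, S. Csörgő, L. Horváth, D. Mason, *Weighted empirical and quantile processes.* — Ann. Probab. **14** (1986), 31–85.
6. D. Donoho, *One-sided inference about functionals of a density.* — Ann. Statist. **16** (1988), 1390–1420.
7. D. Donoho, J. Jin, *Higher criticism for detecting sparse heterogeneous mixtures.* — Ann. Statist. **32** (2004), 962–994.
8. L. Dümbgen, J. A. Wellner, *Confidence bands for distribution functions: a new look at the law of the iterated logarithm*, arXiv:1402.2918.
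9. K. Falconer, *Fractal Geometry*, 2nd ed., Wiley, 2003.
10. C. Genovese, L. Wasserman, *A stochastic process approach to false discovery control.* — Ann. Statist. **32** (2004), 1035–1061.
11. N. Ignatiadis, S. Wager, *Confidence intervals for nonparametric empirical Bayes analysis.* — J. Amer. Statist. Assoc. **117** (2022), 1149–1166.
12. Yu. I. Ingster, *Some problems of hypothesis testing leading to infinitely divisible distributions.* — Math. Meth. Statist. **6** (1997), 47–69.
13. J. Komlós, P. Major, G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I.* — Z. Wahrsch. Verw. Gebiete **32** (1975), 111–131.
14. J. H. Lutz, N. Lutz, *Algorithmic information, plane Kakeya sets, and conditional dimension.* — ACM Trans. Comput. Theory **10** (2018), Article 7.
15. N. Meinshausen, J. Rice, *Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses.* — Ann. Statist. **34** (2006), 373–393.
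16. A. B. Owen, *Nonparametric likelihood confidence bands for a distribution function.* — J. Amer. Statist. Assoc. **90** (1995), 516–521.
17. V. G. Spokoiny, *Adaptive hypothesis testing using wavelets.* — Ann. Statist. **24** (1996), 2477–2498.
18. Y. Wang, N. A. Stepanova, *Estimating the amount of sparsity in two-point mixture models.* — Zap. Nauchn. Semin. POMI **501** (2021).
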